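# Approximating Uncapacitated Facility Location Below the Metric Threshold in Euclidean and Other Structured Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the metric uncapacitated facility location problem and its standard linear programming relaxation. Chudak & Shmoys rounded this relaxation within a factor of $1+2/e$. The factor has since been lowered to $\alpha_*\approx1.463$, and no smaller constant holds for all metrics. We give two roundings that go below $\alpha_*$. For Euclidean distances in arbitrary dimension, we obtain a deterministic $1.34$-approximation algorithm; the best previous guarantee was $1.4561$. For an arbitrary metric, we obtain a randomized algorithm, in the real-number model, with guarantee $\alpha_*-\delta/3000$. Here $\delta>0$ measures how far the neighborhoods of the fractional solution are from large stars. It is at least $1/\Delta$ if each client is fractionally served by at most $\Delta$ facilities, and at least a constant depending only on $p$ in $\ell_p$, $1<p<\infty$.

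**Key words.** Facility location, approximation algorithms, iterative randomized rounding

## 1. Introduction

An instance of the *uncapacitated facility location problem* consists of a finite set $\mathcal F$ of facility locations with opening costs $f_i\ge0$, a finite set $\mathcal D$ of clients with unit demands, and a metric $c$ on $\mathcal F\cup\mathcal D$. We must open a set of facilities so as to minimize the opening cost plus the sum of the distances from the clients to their nearest open facilities. The instance is *Euclidean* if $c$ embeds isometrically in $\ell_2^k$ for some $k$, which need not be bounded.

The first constant guarantee, 3.16, is due to Shmoys, Tardos & Aardal [STA97]. Chudak & Shmoys [CS03] obtained $1+2/e\approx1.736$, and later work reached 1.58 [Svi02], 1.52 [MYZ06], 1.5 [BA10] and 1.488 [Li13]. Guha & Khuller [GK99] proved a hardness bound of $\alpha_*\approx1.463$, the root of $\alpha=1+2e^{-\alpha}$.

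This gap closed in 2026. Byrka et al. [BGH26a] introduced an iterative rounding scheme, and a refinement by OpenAI [Ope26] yields $\alpha_*+\epsilon$. Hajiaghayi, Mahdian & Mirrokni [HMM26] then obtained $\alpha_*-\Omega(|\mathcal F|^{-1/2})$, and showed that this matches the order of the worst-case integrality gap. A smaller constant must therefore depend on the structure of the instance.

For Euclidean instances, Lee & Shin [LS25] proved APX-hardness and improved on 1.488 by a small constant. Byrka et al. [BGH26b] gave a randomized 1.4561-approximation algorithm, which is the best that we know of.

All of our guarantees are relative to the optimal value $\mathsf{LP}^*$ of the relaxation

$$
(\mathsf P)\qquad \min\Big\{\sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}\ :\ \sum_i x_{ij}=1\ \ (j\in\mathcal D),\quad 0\le x_{ij}\le y_i\Big\}.
$$

Fix an optimal solution $(x,y)$, and let $\mathsf N(j)=\{i:x_{ij}>0\}$ be the *neighborhood* of client $j$.

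In iterative rounding, opening one facility closes others, and the clients of a closed facility may fall back on the one that was opened. The earlier algorithms let a facility $i$ be closed by the facilities nearest to it. These may all lie on the side of $i$ facing away from a client. In Euclidean space we prevent this by also requiring their centroid to be near $i$. Our main result is the following.

**Theorem 1.1.** *For Euclidean instances, a deterministic polynomial-time algorithm rounds an optimal solution to $\mathsf P$ to an integer solution of cost at most $1.34\,\mathsf{LP}^*$.*

Our second result applies to every metric. Say that $(x,y)$ has *defect* $\delta\in(0,1]$ if, for each client $j$ and each probability distribution $\pi$ on $\mathsf N(j)$,

$$
\sum_{i,t}\pi_i\pi_t\,c_{it}^2\ \le\ 4(1-\delta)\sum_i\pi_i\,c_{ij}^2. \tag{1.1}
$$

For $\delta=0$ this follows from the triangle inequality, and it is asymptotically tight for a large star centered at $j$.

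**Theorem 1.2.** *Given any metric instance, an optimal solution to $\mathsf P$, and a defect $\delta$ for it, a randomized algorithm finds an integer solution of expected cost at most $(\alpha_*-\delta/3000)\,\mathsf{LP}^*$. It runs in polynomial time in the real-number model (exact arithmetic, $\exp$, $\ln$, and uniform random reals). One may always take $\delta=1/\max_j|\mathsf N(j)|$. In $\ell_p$, $1<p<\infty$, one may take $\delta=1-4^{-\min\{1/p,\,1-1/p\}}$.*

Thus each of these $\ell_p$ spaces admits a constant below $\alpha_*$, independent of the dimension. For general metrics, Theorem 1.2 improves the order of the gain in [HMM26] when $\delta\gg|\mathcal F|^{-1/2}$, and not otherwise. Its proof uses the rounding of [HMM26] as a subroutine. The proof of Theorem 1.1 uses none of the 2026 results as a black box. We do not claim that 1.34 is optimal.

Several of our tools come from earlier work. The rounding scheme, and potentials that charge lost assignment to a backup distance, are from [BGH26a]. The use of dual variables as radii is from [CS03]. The tapered closing rule and the coefficients in Section 5 are from [Ope26], in the form given in [HMM26]. Treating nearly equidistant clients by a separate algorithm follows [BGH26b].

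## 2. A Simple Rounding Scheme

Write $F^*=\sum_if_iy_i$, $\overline C_j=\sum_ic_{ij}x_{ij}$ and $C^*=\sum_j\overline C_j$, so that $\mathsf{LP}^*=F^*+C^*$. We need two standard facts [CS03, Lemmas 2.4 and 3.2].

- An optimal dual solution gives numbers $v_j^*\ge0$ with $\sum_jv_j^*=\mathsf{LP}^*$ and $c_{ij}\le v_j^*$ for all $i\in\mathsf N(j)$.
- After splitting facilities into polynomially many co-located copies, we may assume that $x_{ij}=y_i$ for all $i\in\mathsf N(j)$. Hence $y(\mathsf N(j))=1$, where $y(S)=\sum_{i\in S}y_i$.

We also assume that $0<y_i\le 1$ for all $i$.

The scheme maintains a set $A$ of undecided facilities. A *closing vector* is a vector $u\in\mathbb R^A$ with $0\le u_h\le y_h$ and $\sum_hu_h=1$. Our two algorithms differ in how they choose these vectors.

> 1. $A\leftarrow\mathcal F$.
> 2. While $y(A)\ge1$, perform a *round*:
>    - choose a closing vector $u^i$ for each $i\in A$;
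>    - pick a *pivot* $h\in A$ with probability $y_h/y(A)$, open it, and delete it from $A$;
>    - independently delete each other $i\in A$ with probability $u^i_h/y_h$.
> 3. Open at most one facility of $A$, choosing $i$ with probability $y_i$.

Table 2.1. *The iterative rounding scheme.*

**Lemma 2.1.** *The cost of the open facilities plus $\sum_{i\in A}f_iy_i$ does not increase in expectation in a round. Hence the expected facility cost is at most $F^*$.*

*Proof.* In a round, $i\in A$ opens with probability $y_i/y(A)$. It leaves $A$ with probability at least $\sum_hu^i_h/y(A)=1/y(A)$. Step 3 has expected cost $\sum_{i\in A}f_iy_i$. ∎

When a client $j$ is fixed, we write $d_i=c_{ij}$ and let $b$ be the distance from $j$ to the nearest open facility. Before the first opening, $b$ is the largest distance in the instance. For a set $S\subseteq\mathsf N(j)\cap A$ and $i\in S$, put

$$
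m=y(S),\qquad n^i_t=y_t-u^i_t\ \ (t\in S),\qquad n_i=\sum_{t\in S}n^i_t,\qquad s_i=\sum_{h\in A\setminus S}u^i_h .
$$

The following facts are immediate.

**Fact 1.** *We have $0\le n_i\le m\le1$ and $s_i=1-m+n_i$.*

**Fact 2.** *If step 3 begins in the current state, the expected final service cost of $j$ is at most $(1-m)b+\sum_{i\in S}y_id_i$.*

Both algorithms end with a *$\sigma$-augmentation*, where $0\le\sigma\le1$: each facility $i$ is additionally opened with probability $\sigma y_i$, independently. Similar steps appear in [CS03, HMM26]. Let $M_j=\sum_{i\in\mathsf N(j)}y_i|c_{ij}-\overline C_j|$.

**Lemma 2.2.** *A $\sigma$-augmentation has expected facility cost at most $\sigma F^*$. If $j$ has service cost $b$ before it, then its expected service cost afterwards is at most*

$$
e^{-\sigma}b+(1-e^{-\sigma})\overline C_j-\tfrac14\sigma^2e^{-\sigma}M_j .
$$

*Proof.* The first claim is clear. Lay out $\mathsf N(j)$ on $[0,1]$ in order of distance, giving $i$ an interval of length $y_i$. Let $D(s)$ be the distance of the facility at position $s$. A Poisson process of rate $\sigma$ hits the intervals independently, with probabilities $1-e^{-\sigma y_i}\le\sigma y_i$. So the expected cost is at most $e^{-\sigma}b+\int_0^1\sigma e^{-\sigma s}D(s)\,ds$. The integral equals

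$$
(1-e^{-\sigma})\overline C_j+\frac\sigma2\iint(e^{-\sigma s}-e^{-\sigma s'})(D(s)-D(s'))\,ds\,ds' .
$$

Since $D$ is nondecreasing, the double integral is at most $-\sigma e^{-\sigma}$ times

$$
\iint(s-s')(D(s)-D(s'))=\int(2s-1)D(s)=\tfrac12\iint|D(s)-D(s')|\ \ge\ \tfrac12M_j,
$$

where the last step is Jensen's inequality. ∎

## 3. A Randomized Algorithm

Throughout this section the instance is Euclidean, and $p_i$ is the position of facility $i$. The algorithm CENTERED ROUNDING is the scheme of Table 2.1 in which $u^i$ is a closing vector minimizing

$$
\sum_{h\in A}u_h\|p_h-p_i\|^2+\Big\|\sum_{h\in A}u_h(p_h-p_i)\Big\|^2. \tag{3.1}
$$

The second term equals $\frac12\sum_{h,t}u_hu_t(c_{ih}^2+c_{it}^2-c_{ht}^2)$, so no coordinates are needed. This convex quadratic program can be solved exactly in polynomial time [KTK80]. Its data are always the original distances and values $y_h$, so the numbers do not grow from round to round.

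**Lemma 3.1.** *Let $u'$ be a probability distribution on $A$ such that $u'_t>u^i_t$ only if $u^i_t<y_t$, and let $\xi=\sum_tu'_tp_t$. Then, for any choice of origin,*

$$
\sum_hu^i_h\|p_h\|^2\le\sum_tu'_t\|p_t\|^2+\tfrac12\|2p_i-\xi\|^2 .
$$

*Proof.* Let $\bar p=\sum_hu^i_hp_h$ and $o=2p_i-\bar p$. Moving mass from $h$ to $t$ changes (3.1) at the rate $\|p_t-o\|^2-\|p_h-o\|^2$. By optimality, this rate is nonnegative whenever $u^i_h>0$ and $u^i_t<y_t$. Since $u'$ arises from $u^i$ by such moves,

$$
\sum_hu^i_h\|p_h-o\|^2\le\sum_tu'_t\|p_t-o\|^2 .
$$

Expanding the squares gives

$$
\sum_hu^i_h\|p_h\|^2-\sum_tu'_t\|p_t\|^2\le2\langle\bar p-\xi,\,2p_i-\bar p\rangle\le\tfrac12\|2p_i-\xi\|^2 .\qquad∎
$$

To see what this gains, suppose that $\mathsf N(j)$ consists of many orthonormal vectors, with $j$ at the origin. Under the nearest-facility rule, $i\in\mathsf N(j)$ may be closed by pivots at distance almost $1+\sqrt2$ from $j$. Lemma 3.1 bounds their root mean square distance by about $\sqrt3$. This is the constant in the Markov type inequality of Ball [Bal92] for walks of three steps.

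We now define the potential of a client $j$. With $R=v^*_j$, let

$$
\psi(d)=0.155R+1.265\,d,\qquad g(d,b)=\max\Big\{0,\ \tfrac12\big(b-\tfrac98d\big),\ b-\psi(d)\Big\},
$$

$$
\phi_j=b-\sum_{i\in\mathsf N(j)\cap A}y_i\,g(d_i,b).
$$

Since $\psi(d)\ge\frac98d$, we have $g(d,b)>0$ exactly when $\frac98d<b$. Take $S=\{i\in\mathsf N(j)\cap A:\frac98d_i<b\}$. Then

$$
\phi_j=(1-m)b+\sum_{i\in S}y_ia_i,\qquad a_i=\min\Big\{\psi(d_i),\ \tfrac12\big(\tfrac98d_i+b\big)\Big\}\in[d_i,b]. \tag{3.2}
$$

The analysis rests on one numerical inequality, whose proof is given in Section 6. Let $w=w(d)$ be the piecewise linear function through $(0,\,0.62)$, $(\frac89,\,2.07)$ and $(1,\,2.42)$.

**Lemma 3.2.** *Let $R=1$ and $\eta(d,r)=\big(\frac{r^2+w^2}{2w}-\psi(d)-g(d,r)\big)_+$. For all $d,r,m\in[0,1]$,*

$$
\Psi(d,r,m):=m\left[\eta(d,r)+\frac{md^2}8+\frac{\big((2-\frac m2)d+(1-m)r\big)^2}{4w-2m}\right]\le\psi(d)-d .
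$$

**Lemma 3.3.** *In any state with $y(A)\ge1$, a round of* CENTERED ROUNDING *does not increase $\phi_j$ in expectation.*

*Proof.* The potential is continuous in $R$, and the round does not depend on $R$. We may therefore assume that $R>0$, and scale so that $R=1$. Then $d_i\le1$ for $i\in S$. Place the origin at $j$. If $S=\varnothing$, then $\phi_j=b$ cannot increase, so assume that $m>0$. Let $\phi'$ be the potential after the round.

If the pivot is $t\in S$, then $b$ becomes $d_t$. Facility $i\in S\setminus\{t\}$ survives with probability $n^i_t/y_t$, and $g(d_t,d_t)=0$. Hence

$$
\sum_{t\in S}y_t\,\mathsf E[\phi'-\phi_j\mid t]\le\sum_{i\in S}y_i\Big(d_i-(1-m)b-ma_i-\sum_{t\in S}n^i_t\,g(d_i,d_t)\Big).
$$

If the pivot is $h\notin S$, then $b$ becomes $\min\{b,d_h\}$. By (3.2), $\phi'-\phi_j$ is at most the sum of $y_i(\min\{b,d_h\}-a_i)$ over the deleted $i\in S$. Let $H_i\le b$ be the average of $\min\{b,d_h\}$ over $h\in A\setminus S$ with weights $u^i_h$; put $H_i=b$ if $s_i=0$. By Fact 1,

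$$
\sum_{h\in A\setminus S}y_h\,\mathsf E[\phi'-\phi_j\mid h]\le\sum_{i\in S}y_is_i(H_i-a_i)\le\sum_{i\in S}y_i\big((1-m)(b-a_i)+n_i(H_i-a_i)\big).
$$

Adding the two bounds gives

$$
y(A)\,\mathsf E[\phi'-\phi_j]\le\sum_{i\in S}y_iE_i,\qquad E_i=d_i-a_i+\sum_{t\in S}n^i_t\big(H_i-a_i-g(d_i,d_t)\big).
$$

Let $X=\sum_{t\in S}y_tp_t$ and $Y_i=X-\frac m2p_i$. We claim that

$$
E_i\le\tfrac12\|Y_i\|^2-\tfrac18m^2d_i^2\qquad(i\in S). \tag{3.3}
$$

The right-hand side equals $\frac12(\|X\|^2-m\langle p_i,X\rangle)$, and its sum with weights $y_i$ is zero. So the claim implies the lemma.

*Case 1: $a_i=\frac12(\frac98d_i+b)$, or $n_i=0$.* In the former situation, $E_i\le d_i-a_i+(b-a_i)=-d_i/8$. In the latter, $E_i=d_i-a_i\le-d_i/8$. Both give (3.3), because $m,d_i\le1$.

*Case 2: $a_i=\psi(d_i)$ and $n_i>0$.* Let $\pi_t=n^i_t/n_i$ and $\zeta=\sum_t\pi_tp_t$. Let $Q$ be the average of $d_h^2$ over $h\in A\setminus S$ with weights $u^i_h$. Apply Lemma 3.1 to the distribution

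$$
u'_t=u^i_t+s_i\pi_t=y_t+(1-m)\pi_t\qquad(t\in S),
$$

whose centroid is $\xi=X+(1-m)\zeta$. We obtain $s_i(Q-\mathsf E_\pi d_t^2)\le\frac12\|2p_i-\xi\|^2$. Fact 1 gives $n_i/s_i\le m$, and so

$$
n_i\big(Q-\mathsf E_\pi d_t^2\big)\le\tfrac m2\|2p_i-\xi\|^2 .
$$

With $w=w(d_i)$, we have $H_i\le\sqrt Q\le(Q+w^2)/(2w)$. Therefore

$$
E_i\le d_i-\psi(d_i)+m\,\mathsf E_\pi\eta(d_i,d_t)+m\,\frac{\|2p_i-\xi\|^2}{4w}.
$$

Now $2p_i-\xi=Z-Y_i$, where $Z=(2-\frac m2)p_i-(1-m)\zeta$. Since $4w>2m$, the Cauchy–Schwarz inequality gives

$$
\frac{\|Z-Y_i\|^2}{4w}\le\frac{\|Z\|^2}{4w-2m}+\frac{\|Y_i\|^2}{2m}.
$$

By convexity, $\|Z\|^2\le\mathsf E_\pi\big((2-\frac m2)d_i+(1-m)d_t\big)^2$. Altogether,

$$
E_i\le d_i-\psi(d_i)+\mathsf E_\pi\Psi(d_i,d_t,m)-\tfrac18m^2d_i^2+\tfrac12\|Y_i\|^2,
$$

and (3.3) follows from Lemma 3.2. ∎

Initially $\phi_j\le\sum_{i\in\mathsf N(j)}y_i\psi(d_i)$. At step 3, $\phi_j$ bounds the expected service cost, by Fact 2 and (3.2). This proves the following.

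**Corollary 3.4.** *The expected service cost of $j$ under* CENTERED ROUNDING *is at most $0.155\,v_j^*+1.265\,\overline C_j$.*

The sum of these bounds over all clients is $0.155F^*+1.42\,C^*$. Lemmas 2.1 and 2.2 now give the next theorem.

**Theorem 3.5.** *For Euclidean instances and $\sigma\in[0,1]$,* CENTERED ROUNDING *followed by a $\sigma$-augmentation has expected cost at most*

$$
(1+\sigma+0.155e^{-\sigma})F^*+(1+0.42e^{-\sigma})C^* .
$$

For $\sigma=0.214$ we have $0.8073<e^{-\sigma}<0.8074$, and both coefficients are below $1.3393$.

## 4. Derandomization

We use the method of conditional expectations. Let $\sigma=0.214$ and $\theta=0.8074$, and consider the estimator

$$
W=\sum_{i\text{ open}}f_i+\sum_{i\in A}f_iy_i+\theta\sum_{j}\phi_j .
$$

By Lemmas 2.1 and 3.3, $W$ does not increase in expectation in a round. Once the pivot is fixed, all the new distances $b$ are determined, and $W$ is an affine function of the deletion indicators. We can therefore choose the pivot with the least conditional expectation, and then fix the indicators one at a time, without increasing $W$. Each round removes at least one facility from $A$.

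In step 3 we try every outcome and keep the one with the least value of facility cost plus $\theta$ times service cost. That value is at most $W$, and hence at most $F^*+\theta(0.155F^*+1.42\,C^*)$. By Lemma 2.2, the expected total cost after augmentation is at most

$$
(1+\sigma+0.155\,\theta)F^*+(1-e^{-\sigma}+1.42\,\theta)C^*\le1.3393\,\mathsf{LP}^* .
$$

The choices in the augmentation are independent. Conditional expectations of the total cost can thus be computed exactly, by sorting the facilities by distance from each client. Fixing these choices one at a time completes the proof of Theorem 1.1.

We have assumed that the distances are rational. If the input consists of rational coordinates, then (3.1) still has rational data. In that case we solve $\mathsf P$ with each $c_{ij}$ rounded up by a factor of at most $1.0001$. The bounds $c_{ij}\le v^*_j$ remain valid for the true distances. We evaluate the estimators to polynomially many bits, and the gap between $1.3393$ and $1.34$ absorbs both errors.

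## 5. Extensions

We now allow an arbitrary metric and prove Theorem 1.2. We first justify the two values of $\delta$ stated there.

Suppose that $|\mathsf N(j)|\le\Delta$. The case $\Delta=1$ is trivial, so let $\Delta\ge2$. Using $c_{it}\le d_i+d_t$ and $c_{ii}=0$, the left side of (1.1) is at most

$$
2\,\mathsf E_\pi d_i^2+2(\mathsf E_\pi d_i)^2-4\sum_i\pi_i^2d_i^2\le2\,\mathsf E_\pi d_i^2+\Big(2-\frac4\Delta\Big)(\mathsf E_\pi d_i)^2\le4\Big(1-\frac1\Delta\Big)\mathsf E_\pi d_i^2 .
$$

For $\ell_p$ we use an interpolation argument in the manner of [WW75]. The map $(p_i)\mapsto(p_i-p_t)$ from $L_2(\pi;\ell_p)$ to $L_2(\pi\times\pi;\ell_p)$ has norm at most $\sqrt2$ for $p=2$, and at most $2$ for $p=1,\infty$. By the Riesz–Thorin theorem for mixed norms [BP61], its norm is at most $2^{\max\{1/p,\,1-1/p\}}$ in general. With the origin at $j$, this is (1.1) for the stated $\delta$.

In particular, we may assume that $\delta\ge1/|\mathcal F|$. Splitting facilities preserves (1.1), so we may also assume that every $y_i\le\epsilon:=\delta/200$.

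The algorithm TAPERED ROUNDING runs the scheme of Table 2.1 in continuous time. Each $h\in A$ becomes a pivot at rate $y_h$. At time $\tau$, put

$$
\ell=e^{-\tau},\qquad \nu=\int_0^1se^{-s\ell}ds=\frac{1-(1+\ell)e^{-\ell}}{\ell^2},\qquad \mu=1-e^{-\ell}-2\nu\ell .
$$

Here $0<\nu\le\frac12$ and $\mu=\int_0^1\big(1-(1+s\ell)e^{-s\ell}\big)ds\ge0$. At time $0$ we have $\mu+\nu=1/e$.

A round at time $\tau$ uses $u^i_h=y_hq_{hi}$, where

$$
q_{hi}=\min\big\{1,\ (1-c_{ih}/r_i)_+/\nu\big\}
$$

and $r_i>0$ is chosen so that $\sum_hu^i_h=1$. Such a radius exists by continuity if the undecided mass co-located with $i$ is less than one. Otherwise we set $r_i=0$ and use any closing vector supported on that mass. In both cases,

$$
c_{ih}\le r_i(1-\nu q_{hi})\ \text{ if }q_{hi}>0,\qquad c_{ih}\ge r_i(1-\nu q_{hi})\ \text{ if }q_{hi}<1. \tag{5.1}
$$

The first inequality in the next lemma is essentially the equidistant case of the comparison theorem of [Ope26]. The second provides the margin that we need. Both are proved in Section 6.

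**Lemma 5.1.** *For $\ell,m\in(0,1]$ and $q,\bar q\in[0,1]$, let*

$$
U=\frac{(1-q)(1-\nu\bar q)}{1-\nu q},\qquad V=q(\mu+2\nu m)+\nu\bar q(1-mq),\qquad K=1+\frac{\nu(m-\ell)^2}m .
$$

*Then $K-V\ge U$ and $K-V\ge\frac15$.*

**Lemma 5.2.** *The expected service cost of $j$ under* TAPERED ROUNDING *is at most $(1+\frac2e-\frac\delta{15})\overline C_j+3M_j$.*

*Proof.* Choose a unit of length, and put $\kappa_i=|d_i-1|$ and $\lambda=2-\delta/5$. Now let $S=\mathsf N(j)\cap A$. Until a facility of $\mathsf N(j)$ opens, use the potential

$$
\phi=(1-m)b+\sum_{i\in S}y_id_i+\lambda m(\mu+\nu m).
$$

Afterwards use $\phi=b$, which never increases. By Fact 2, $\phi$ bounds the expected service cost at step 3. We bound the expected rate of change of $\phi$ before such an opening, assuming $m>0$; if $m=0$, then again $\phi=b$.

The passage of time contributes $\lambda m(\dot\mu+\dot\nu m)$. Pivots in $S$ contribute at most $\sum_{i\in S}y_id_i-m\phi$.

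A pivot $h\notin S$ that deletes mass $\Gamma$ from $S$ changes $\phi$ by at most

$$
\sum_{i\in S\text{ deleted}}y_i\big(\min\{b,d_h\}-d_i-\lambda(\mu+2\nu m)\big)+\lambda\nu\,\Gamma^2 .
$$

Independence and Cauchy–Schwarz give $\mathsf E[\Gamma^2\mid h]\le\sum_{i\in S}y_i(mq_{hi}^2+\epsilon q_{hi})$. Let $\bar q_i$ be the average of $q_{hi}$ over $h\in A\setminus S$ with weights $u^i_h$, or $0$ if $s_i=0$. By Fact 1 and (5.1),

$$
\sum_{h\in A\setminus S}u^i_h\min\{b,d_h\}\le(1-m)b+n_i\big(d_i+r_i(1-\nu\bar q_i)\big).
$$

When we add the three contributions, the terms in $b$ and $d_i$ cancel. Since $\lambda\nu\le1$, the rate is at most

$$
\sum_{i\in S}y_i\Big[n_ir_i(1-\nu\bar q_i)-\lambda s_i(\mu+2\nu m-\nu m\bar q_i)+\lambda\big(\dot\mu+\dot\nu m-m(\mu+\nu m)\big)+\epsilon\Big]. \tag{5.2}
$$

Differentiation gives $\dot\nu=2\nu-e^{-\ell}$ and $\dot\mu=\ell e^{-\ell}-2\nu\ell$. It follows that

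$$
\dot\mu+\dot\nu m-m(\mu+\nu m)-(\mu+2\nu m)=-mK .
$$

Draw $i$ and $t$ independently from $S$, with probabilities proportional to $y$. Then $n_i=m\,\mathsf E_t(1-q_{ti})$ and $s_i=1-m\,\mathsf E_tq_{ti}$. By the second part of (5.1), expression (5.2) is at most

$$
m^2\,\mathsf E\big[c_{it}U-\lambda(K-V)\big]+\epsilon m,
$$

where $U$ and $V$ are evaluated at $q=q_{ti}$ and $\bar q=\bar q_i$. Let $\gamma=\max\{U,\frac15\}\le1$. Lemma 5.1 gives

$$
c_{it}U-\lambda(K-V)\le\gamma(c_{it}-\lambda)\le\frac\delta5+(c_{it}-2)_+-\frac{(2-c_{it})_+}5 .
$$

The triangle inequality gives $\mathsf E(c_{it}-2)_+\le2\,\mathsf E\kappa_i$. We claim that also

$$
\mathsf E(2-c_{it})_+\ge\delta-3\,\mathsf E\kappa_i. \tag{5.3}
$$

Let $\rho=\mathsf{Prob}\{d_i>2\}$, so that $\rho\le\mathsf E[\kappa_i;\,d_i>2]$. The claim is trivial if $\rho=1$. Otherwise, let $\mathsf E'$ denote expectation conditioned on $d_i,d_t\le2$. On this event $d_i^2\le1+3\kappa_i$, so (1.1) gives

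$$
\mathsf E'c_{it}\le2\sqrt{(1-\delta)(1+3\,\mathsf E'\kappa_i)}\le2-\delta+3\,\mathsf E'\kappa_i .
$$

Hence $\mathsf E(2-c_{it})_+\ge(1-\rho)^2(\delta-3\,\mathsf E'\kappa_i)\ge\delta-2\rho-3\,\mathsf E[\kappa_i;\,d_i\le2]$, which proves (5.3).

The expected rate of change of $\phi$ is therefore at most $\sum_{i\in S}y_i(3\kappa_i+\epsilon)$. While the loop runs, each facility leaves $A$ at rate at least one, so it spends expected time at most one in $S$. The potential is bounded, and the loop has finite expected duration. Integrating the rate (Dynkin's formula) bounds the expected service cost by

$$
\overline C_j+\frac\lambda e+\epsilon+3\sum_{i\in\mathsf N(j)}y_i\kappa_i .
$$

Take $\overline C_j$ as the unit of length; if $\overline C_j=0$, let the unit tend to zero. The lemma follows, since $\frac1{5e}-\frac1{200}>\frac1{15}$. ∎

The loss $3M_j$ will be paid for by the last term in Lemma 2.2. To make the loss small enough, we mix TAPERED ROUNDING with the following algorithm.

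**Theorem 5.3** ([HMM26, Theorem 4.1]). *Given a rational metric instance with arbitrary nonnegative opening costs, and a feasible rational solution to $\mathsf P$ with facility cost $F$ and service cost $C$, one can find in polynomial time an integer solution of cost at most $F+(1+2/e)C$.*

*Proof of Theorem 1.2.* Choose $\sigma=\alpha_*-1-\beta$, where $\beta\in[\delta/3000,\ \delta/2500]$ and $e^\sigma$ is rational. Then $\sigma>0.46$. With probability $\frac1{60}$, run TAPERED ROUNDING. Otherwise, apply Theorem 5.3 to $(x,y)$ with opening costs $e^\sigma f_i$.

Let $M=\sum_jM_j$. By Lemmas 2.1 and 5.2, the expected value of facility cost plus $e^{-\sigma}$ times service cost is at most

$$
F^*+e^{-\sigma}\Big[\Big(1+\frac2e-\frac\delta{900}\Big)C^*+\frac M{20}\Big].
$$

Now perform a $\sigma$-augmentation. Since $\sigma^2/4>1/20$, Lemma 2.2 bounds the expected total cost by

$$
(\alpha_*-\beta)F^*+\Big(1+e^{-\sigma}\Big(\frac2e-\frac\delta{900}\Big)\Big)C^* .
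$$

Finally, $2e^{-\alpha_*}=\alpha_*-1$ gives

$$
e^{-\sigma}\Big(\frac2e-\frac\delta{900}\Big)=(\alpha_*-1)e^{\beta}\Big(1-\frac{e\delta}{1800}\Big)\le(\alpha_*-1)\Big(1-\frac\delta{1000}\Big).
$$

Both coefficients are thus at most $\alpha_*-\delta/3000$. ∎

## 6. Proof of Lemmas 3.2 and 5.1

*Proof of Lemma 3.2.* Fix $m$. The idea is that convexity reduces the inequality to six points $(d,r)$.

For $r\le\frac98d$ we have $g(d,r)=0$, and $\Psi$ is nondecreasing in $r$. So we may assume that $r\ge\min\{1,\frac98d\}$. What remains is the segment from $(\frac89,1)$ to $(1,1)$, together with the triangle with vertices $(0,0)$, $(\frac89,1)$ and $(0,1)$.

The line $r=0.31+1.405\,d$, on which the two nonzero expressions in $g$ agree, cuts the triangle into two polygons. It meets the boundary at $(0,\,0.31)$ and $(d_\circ,1)$, where $d_\circ=138/281$. On each polygon and on the segment, both $g$ and $w$ are affine. The square of an affine function divided by a positive affine function is convex, so $\Psi$ is convex in $(d,r)$ on each piece. Since $\psi(d)-d=0.155+0.265\,d$ is affine, it suffices to check the vertices.

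At $(0,0)$ we have $\Psi=0.155\,m$, as required. For the other vertices, put $z=1-m$. Table 6.1 lists a lower bound $B$ on $\psi(d)-d$, upper bounds $\bar\eta$, $k$ and $L$ on $\eta(d,r)$, $d^2/8$ and $\frac32d+(\frac d2+r)z$, and a lower bound $T$ on $4w-2m$. In the second row we use $1.421<w(d_\circ)<1.422$.

| $(d,r)$ | $B$ | $\bar\eta$ | $k$ | $L$ | $T$ |
|---|---|---|---|---|---|
| $(0,0.31)$, $(0,1)$ | 0.155 | 0.117 | 0 | $z$ | $0.48+2z$ |
| $(d_\circ,1)$ | 0.285 | 0.063 | 0.031 | $0.74+1.25z$ | $3.68+2z$ |
| $(\frac89,1)$ | 0.39 | 0 | 0.1 | $1.34+1.45z$ | $6.28+2z$ |
| $(1,1)$ | 0.42 | 0 | 0.125 | $1.5+1.5z$ | $7.68+2z$ |

Table 6.1. *Bounds at the vertices.*

It is enough to show that $(B-\bar\eta m-km^2)T-mL^2\ge0$ for $z\in[0,1]$. For the four rows, this polynomial is

$$
\begin{aligned}
&z(z-0.383)^2+0.01824-0.014529z,\\
&0.15528-0.4604z+0.42342z^2+1.5005z^3,\\
&0.0256-0.2544z+1.5555z^2+1.9025z^3,\\
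&0.0156+0.26z+1.79z^2+2z^3 .
\end{aligned}
$$

The first and last are visibly positive on $[0,1]$. In the other two, the cubic term is nonnegative and the remaining quadratic has negative discriminant. ∎

*Proof of Lemma 5.1.* Both $\nu$ and $e^{-\ell}$ are convex in $\ell$. Comparing values at $\ell=0$ and $\ell=1$ gives $1-\nu\ge\frac12+\frac\ell5$ and $e^{-\ell}\le1-\frac35\ell$. Consequently,

$$
(1-\nu)^2-\ell e^{-\ell}\ge\big(\tfrac12-\tfrac45\ell\big)^2\ge0,\qquad 1-\nu-\ell e^{-\ell}\ge\tfrac12-\tfrac45\ell+\tfrac35\ell^2\ge\tfrac15. \tag{6.1}
$$

Since $m\le1$, we also have

$$
\mu+\nu m-(K-1)=\mu+\nu(2\ell-\ell^2/m)\le\mu+2\nu\ell-\nu\ell^2=\ell e^{-\ell}. \tag{6.2}
$$

Now $V\le\nu+\mu+\nu m$, so (6.1) and (6.2) give $K-V\ge\frac15$.

The sum $U+V$ is affine in $\bar q$, so we need only check $U+V\le K$ for $\bar q=1$ and $\bar q=0$. We use

$$
\frac{1-q}{1-\nu q}\le1-(1-\nu)q(1+\nu q).
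$$

For $\bar q=1$, this inequality, (6.1) and (6.2) give

$$
U+V\le1+q\big(\mu+\nu m-(1-\nu)^2\big)\le1+q(K-1)\le K .
$$

For $\bar q=0$, note that $\nu e^\ell=\sum_{k\ge0}\ell^k/(k+2)!\le1/(2-\ell)$. Hence

$$
\mu+2\nu m=1-e^{-\ell}+2\nu(m-\ell)\le1-\nu-\nu(1-\ell)+2\nu(m-\ell)\le1-\nu+\nu(m-\ell).
$$

It follows that

$$
U+V\le1+\nu q\big(m-\ell-(1-\nu)q\big)\le1+\frac{\nu(m-\ell)^2}{4(1-\nu)}\le K .\qquad∎
$$
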